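# A continuous-time version of Willems' lemma for control-affine nonlinear systems with additive noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-varying linear combinations of recorded trajectories generate the behavior of a noise-free linear continuous-time system. We show that they also generate, approximately in distribution, the trajectories of nonlinear systems. We consider control-affine equations with unmeasured, nondegenerate, additive white noise. The vector fields are Lipschitz and of Hölder smoothness $s\ge1$ in the measured $n$-dimensional output jet, and merely measurable in time. From $N$ independent step responses with suitably spread inputs and initial conditions, we reproduce $k$ independent runs under a prescribed Lipschitz feedback, stopped on leaving a given cube. The total variation error is $O(\sqrt k\,N^{-s/n})$ up to logarithms, provided $k/N$ stays below a fixed fraction of an explicit informativity index. For $s>n/2$ this index is a sharp threshold: the local minimax error tends to zero below it and to one above it. An example shows that, for $k$ proportional to $N$, neither the condition $s>n/2$ nor the exponent can be improved. In contrast, every method that selects a model from the class and simulates it has worst-case error bounded away from zero, whatever $N$.

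## I. Introduction

Willems' lemma [1] lets recorded data replace the model of a linear time-invariant system, and it underlies much of direct data-driven control [2]. In continuous time, Lopez and Müller [3] obtained such a result by allowing the coefficients of the linear combination to vary with time. Lopez, Müller and Rapisarda [4] then replaced state measurements by jets of the external variables. Other continuous-time versions use Gramians [5] or Hankel integral operators [6]. All of these results concern linear systems and exact data.

Noise and nonlinearity are the two main obstacles to their use. For linear discrete-time systems, the stochastic lemma in [7] relies on recorded disturbances, while [8] estimates a Gaussian model from the sample covariance. Nonlinear versions exploit structure such as feedback linearizability [9] or a reproducing kernel description [10]. These works do not answer the following question: can noisy open-loop records of an unknown nonlinear plant replace new closed-loop experiments, and if so, how many?

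We answer it for control-affine systems with additive white noise, measured output jets, independent records and a bounded operating region. The precise assumptions are in Section II. The starting point is that the time-varying coefficients of [3], [4] can address both obstacles. At each instant they may be concentrated on records close to the current jet, which handles the nonlinearity. They may also be kept orthonormal, and then the combined noise is again exactly Brownian. The contributions are as follows.

- We give an explicit rule that turns $N$ records into $k$ closed-loop runs, for $k/N$ below an informativity index $\kappa^*>0$. Its total variation error is $O(\sqrt k\,N^{-s/n})$ up to logarithms (Theorem 1).
- We prove that no method succeeds, locally uniformly, above $\kappa^*$. For $s>n/2$, each record is therefore asymptotically worth exactly $\kappa^*$ closed-loop runs (Theorem 2).
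- We show by an example that the condition $s>n/2$ and the exponent are optimal when $k$ is proportional to $N$ (Theorem 3).
- We prove that identification within the class, followed by simulation, cannot reproduce even one run uniformly over the class (Proposition 4).

Several ingredients have precedents. Comparing linear Gaussian experiments through their Gram matrices goes back to Hansen and Torgersen [11]. The smoothness threshold of half the dimension, and the use of approximation spaces, appear in the asymptotic equivalence theory of nonparametric regression [12], [13]; see [14] for ergodic diffusions. Artificial trajectories are assembled from nearby transitions in [15]. Ratios of marginal state densities are used for off-policy evaluation in [16]. That generating samples can be easier than learning is the theme of [17].

Section II states the problem. Section III constructs the data-based representation, and Section IV proves the lower bounds. Section V concludes.

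### Notation

We write $\operatorname{col}$ for vertical stacking, $\otimes$ for the Kronecker product, $\preceq$ for the semidefinite order, and $|\cdot|$ for the Euclidean or spectral norm. The first unit vector of $\mathbb R^p$ is $\iota$, and $w^1:=\iota^\top w$. Given $N$ records $w_i$ of a signal $w$, we set
$$\mathcal H(w):=\begin{bmatrix}w_1(\cdot)&\cdots&w_N(\cdot)\end{bmatrix}.$$
For $s=q+\beta$ with $q$ an integer and $0<\beta\le1$, the $C^s$ norm is the largest of the suprema of the derivatives of order at most $q$ and the $\beta$-Hölder constants of those of order $q$. The total variation distance is $\operatorname{TV}(P,P'):=\sup_{\mathcal A}|P(\mathcal A)-P'(\mathcal A)|$.

## II. Problem statement

Let $u\in\mathbb R^m$, $y\in\mathbb R^p$ and $L\ge1$. On $[0,T]$ we consider
$$y^{(L)}=f(t,x)+g(t,x)u+\text{white noise},\qquad x:=\operatorname{col}(y,\dots,y^{(L-1)})\in\mathbb R^n,$$
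where $n=pL$. Put $\eta:=y^{(L-1)}$, $v:=\operatorname{col}(1,u)$ and $F:=[f\ \ g]$. The precise form of the equation is
$$d\eta=F(t,x)v\,dt+\Gamma(t)\,de,\qquad dx=Ax\,dt+B\,d\eta. \tag{1}$$
Here $e$ is a standard $p$-dimensional Brownian motion, $A$ is the block upper shift, and $B=\operatorname{col}(0,\dots,0,I)$. As in [4], the jet $x$ is measured. The case $L=1$ is a state equation with measured state.

**The systems.** Fix a bounded open cube $\mathcal X\subset\mathbb R^n$ and numbers $s,\Lambda\ge1$. Let $\|F\|$ be the supremum over $t$ of the larger of the Lipschitz constant of $F(t,\cdot)$ on $\mathbb R^n$ and its $C^s$ norm on $\mathcal X$. The class $\mathfrak S$ consists of all Borel pairs $(F,\Gamma)$ with $\|F\|\le\Lambda$ and $|\Gamma(t)|,|\Gamma(t)^{-1}|\le\Lambda$. Both $F$ and $\Gamma$ are unknown.

**The records.** We observe $N\ge2$ independent solutions $(u_i,x_i)$ of (1) with constant inputs. The variables $u_i$, $x_i(0)$ and $e_i$ are independent. The law $\nu$ of $u_i$ has bounded support and nonsingular covariance. The density $p_0$ of $x_i(0)$ is positive, continuous and bounded, with finite second moment.

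**The closed loop.** We are given a Lipschitz feedback $\pi:[0,T]\times\overline{\mathcal X}\to\mathbb R^m$ and a bounded probability density $\bar p_0$ on $\mathcal X$. A *run* $\bar x$ is the solution of (1) with $\bar u=\pi(t,\bar x)$ and $\bar x(0)\sim\bar p_0$, stopped at its exit time $\tau$ from $\mathcal X$. Its law on path space is denoted by $\bar P$.

A *simulator* is a measurable, possibly randomized, map from the records to $k$ continuous paths. Its *error* at a system is the total variation distance between the law of its output and $\bar P^{\otimes k}$. For a set $\mathfrak U$ of systems, $\mathcal R_{N,k}(\mathfrak U)$ is the infimum over simulators of the worst error on $\mathfrak U$.

**Problem 1.** Determine for which $k$ the error can be made small, and construct a simulator that achieves this by linear combinations of the records.

Positive constants $c,C$ may change from line to line and depend on $m,p,L,T,\mathcal X,s,\Lambda,\nu,p_0,\bar p_0,\pi$. They do not depend on $N$, $k$ or the system in $\mathfrak S$.

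## III. Main results

### A. Data-based representation of noisy trajectories

Let $\bar x_1(0),\dots,\bar x_k(0)$ be independent of the records. Let $\mathcal F_t$ be the augmented filtration generated by all initial values, the inputs $u_i$, and the noises $e_i$ up to time $t$. Given a bounded predictable $N\times k$ matrix $\alpha(t)$ with columns $\alpha_l$, define
$$d\bar\eta_l=d\mathcal H(\eta)\,\alpha_l,\qquad d\bar x_l=A\bar x_l\,dt+B\,d\bar\eta_l. \tag{2}$$
For bounded predictable inputs $\bar u_l$, put $\bar v_l:=\operatorname{col}(1,\bar u_l)$ and
$$\delta_l(t):=\sum_{i=1}^N\alpha_{il}(t)F(t,x_i(t))v_i-F(t,\bar x_l(t))\bar v_l(t). \tag{3}$$

**Proposition 1.** *These two statements are equivalent:*

1. *Each $(\bar u_l,\bar x_l)$ solves (1) with a noise $\bar e_l$, where $\operatorname{col}(\bar e_1,\dots,\bar e_k)$ is a standard $(\mathcal F_t)$-Brownian motion.*
2. *Almost surely, for almost all $t$, we have $\alpha^\top\alpha=I$ and $\delta_1=\dots=\delta_k=0$.*

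*Proof.* Substituting (1) into (2) gives
$$d\bar\eta_l=\big(F(t,\bar x_l)\bar v_l+\delta_l\big)dt+\Gamma\,d\bar e_l,\qquad \bar e_l:=\sum_i\int_0^{\cdot}\alpha_{il}\,de_i. \tag{4}$$
The semimartingale decomposition is unique and $\Gamma$ is invertible. Hence 1) holds exactly when the $\delta_l$ vanish and the martingales in (4) form a standard Brownian motion. Their covariations are $(\alpha^\top\alpha)_{ll'}I\,dt$, so Lévy's characterization [18] completes the proof. ∎

The condition $\delta_l=0$ involves the unknown $F$. We will enforce it approximately through linear equations in the data. The next result, a form of the comparison in [11], says when such equations are compatible with orthonormality.

**Proposition 2.** *Let $Z\in\mathbb R^{d\times a}$ have rank $d$, let $\bar Z\in\mathbb R^{d\times b}$, and suppose $a\ge b+d$. The equations*
$$Z\alpha=\bar Z,\qquad\alpha^\top\alpha=I \tag{5}$$
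*are solvable if and only if $\bar Z\bar Z^\top\preceq ZZ^\top$.*

*Proof.* Necessity follows from $\alpha\alpha^\top\preceq I$. Conversely, the inequality gives $G:=\bar Z^\top(ZZ^\top)^{-1}\bar Z\preceq I$. Let $\Pi$ have $b$ orthonormal columns in $\ker Z$. Then
$$\alpha=Z^\top(ZZ^\top)^{-1}\bar Z+\Pi(I-G)^{1/2} \tag{6}$$
satisfies $Z\alpha=\bar Z$ and $\alpha^\top\alpha=G+(I-G)=I$. ∎

All orthonormal bases and completions below are chosen measurably, for instance by Gram–Schmidt.

### B. Sufficiently informative records

For Borel sets $\mathcal A\subset\mathcal X$, define the densities $M_t$ of a record and $\bar p_t$ of a run by
$$\mathbb E\big[vv^\top1_{\mathcal A}(x(t))\big]=\int_{\mathcal A}M_t\,dx,\qquad \mathbb P(\bar x(t)\in\mathcal A)=\int_{\mathcal A}\bar p_t\,dx.$$
Put $\bar M_t:=\bar p_t\bar v\bar v^\top$, where $\bar v=\operatorname{col}(1,\pi(t,x))$.

**Definition 1.** The *informativity index* $\kappa^*$ is the largest $\kappa$ such that $\kappa\bar M_t\preceq M_t$ almost everywhere on $\mathcal X$, for every $t$. Equivalently,
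$$\frac1{\kappa^*}=\sup_{t\in[0,T]}\ \operatorname*{ess\,sup}_{x\in\mathcal X}\ \bar p_t(x)\,\bar v(t,x)^\top M_t(x)^{-1}\bar v(t,x). \tag{7}$$

**Proposition 3.** *The densities exist. For every $t$ they satisfy $cI\preceq M_t\preceq CI$ and $\bar p_t\le C$ almost everywhere on $\mathcal X$. There is $\kappa_0>0$ such that $\kappa_0\le\kappa^*<1$ throughout $\mathfrak S$.*

*Proof.* Fix $u$ and the path $\omega=\int_0^\cdot\Gamma\,de$. By Gronwall's inequality in both time directions, the flow $\chi:x(0)\mapsto x(t)$ is a bijection, and $\chi$ and $\chi^{-1}$ are $C$-Lipschitz. Thus $\chi^{-1}(\mathcal A)$ has volume comparable to that of $\mathcal A$.

With probability at least $1/2$ we have $\sup_t|\omega(t)|\le C$. In that case $\chi^{-1}(\mathcal X)$ lies in a fixed ball, on which $p_0\ge c$. Since $p_0$ is also bounded,
$$c\operatorname{vol}(\mathcal A)\le\mathbb P(x(t)\in\mathcal A\mid u)\le C\operatorname{vol}(\mathcal A).$$
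Multiplying by $vv^\top$ and averaging gives the bounds on $M_t$, because $\mathbb E vv^\top\succ0$.

For the run, extend $F\bar v$ outside $\overline{\mathcal X}$ by composing it with the projection onto $\overline{\mathcal X}$. The same argument bounds the density of the unstopped solution, and hence $\bar p_t$. Now (7) gives $\kappa^*\ge\kappa_0$. Finally, the $(1,1)$ entries at $t=0$ give $\kappa^*\bar p_0\le p_0$ on $\mathcal X$, so $\kappa^*<1$. ∎

The index involves only distributions at single instants, not likelihood ratios of whole paths.

### C. From input-output data to closed-loop jets

Divide each edge of $\mathcal X$ into $\lceil(N/\log^2N)^{1/n}\rceil$ equal parts. This partitions $\mathcal X$ into cubes $Q$ with centers $x_Q$ and side $r$, where $Nr^n$ is comparable to $\log^2N$. Let $\psi$ list the monomials in $n$ variables of degree at most $\lceil s\rceil$, starting with $1$. Define
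$$\psi_Q(x):=\psi\big((x-x_Q)/r\big),\qquad z_Q(x,u):=\psi_Q(x)\otimes v\in\mathbb R^d.$$
The dimension $d$ does not depend on $N$. Let $t_j:=jh$, with $h:=T/\lceil N^{1+2s/n}\rceil$.

**The simulator.** Let $k\le N$. Draw the $\bar x_l(0)$ independently from $\bar p_0$ and use the inputs $\bar u_l=\pi(t,\bar x_l)$. At each $t_j<T$, proceed as follows.

1. For each $Q$, collect in $Z$ the vectors $z_Q$ of the $N_Q$ records currently in $Q$. Collect in $\bar Z$ those of the $k_Q$ generated trajectories currently in $Q$.
2. If $k_Q>0$, check that $\operatorname{rank}Z=d$, $N_Q\ge k_Q+d$ and $\bar Z\bar Z^\top\preceq ZZ^\top$. Use (6) for the corresponding block of $\alpha$, and set the other entries of these columns to zero.
3. Columns belonging to different cubes have disjoint supports. Choose the columns of already stopped trajectories so that $\alpha^\top\alpha=I$.
4. Hold $\alpha$ constant on $(t_j,t_{j+1}]$ and apply (2). Stop each $\bar x_l$ at its exit time $\tau_l$ from $\mathcal X$.

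If a check fails, use $\alpha=\operatorname{col}(I_k,0)$ from then on. Let $\sigma$ be the first such time, with $\sigma:=T$ if there is none. The procedure does not use $\Lambda$, $p_0$ or $\nu$.

**Theorem 1.** *Let $0<\varepsilon<1$. For every system in $\mathfrak S$ and every $1\le k\le(1-\varepsilon)\kappa^*N$, the error of this simulator is at most*
$$C_\varepsilon\sqrt k\;N^{-s/n}(\log N)^{1+2s/n}. \tag{8}$$

*Proof.* In this proof constants may depend on $\varepsilon$. By enlarging $C_\varepsilon$ we may assume that $N$ is large.

*Step 1: a measure under which the simulation is exact.* Define $\delta_l$ by (3) before $\tau_l$, and as zero afterwards. Since $\alpha^\top\alpha=I$ at all times, the $\bar e_l$ in (4) form a standard Brownian motion.

The generated paths are bounded, and
$$\sup_t|x_i|\le C\Big(1+|x_i(0)|+\sup_t\Big|\int_0^t\Gamma\,de_i\Big|\Big).$$
Given $\mathcal F_0$, the variable $\sup_{l,t}|\delta_l(t)|$ therefore has Gaussian tails, so Novikov's condition holds on all sufficiently short intervals. By [18, Corollary 3.5.14], the stochastic exponential of $-\sum_l\int(\Gamma^{-1}\delta_l)^\top d\bar e_l$ is a martingale. It defines a probability $\mathbb Q$ that agrees with $\mathbb P$ on $\mathcal F_0$.

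By Girsanov's theorem, the processes $\bar e_l+\int\Gamma^{-1}\delta_l\,dt$ form a standard Brownian motion under $\mathbb Q$. By (4) and pathwise uniqueness, $\bar X:=(\bar x_1,\dots,\bar x_k)$ has law $\bar P^{\otimes k}$ under $\mathbb Q$.

*Step 2: the Gram matrices.* Fix $j$ and $Q$, and put
$$\Sigma:=\int_Q\psi_Q\psi_Q^\top\otimes M_{t_j}\,dx,\qquad\bar\Sigma:=\int_Q\psi_Q\psi_Q^\top\otimes\bar M_{t_j}\,dx.$$
Proposition 3 gives $cr^nI\preceq\Sigma\preceq Cr^nI$, and Definition 1 gives
$$k\bar\Sigma\preceq(1-\varepsilon)N\Sigma. \tag{9}$$
Apart from $k\le N$, this is the only use of the upper bound on $k$.

Under $\mathbb P$, the matrix $ZZ^\top$ is a sum of $N$ independent matrices with mean $\Sigma$. Under $\mathbb Q$, the matrix $\bar Z\bar Z^\top$ is a sum of $k$ independent matrices with mean $\bar\Sigma$. In both sums, the entries of the summands are bounded by $C$ and have variance at most $Cr^n$. Apply Bernstein's inequality to each entry, with deviation a small multiple of $Nr^n$. It follows that
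$$(1-\varepsilon/3)N\Sigma\preceq ZZ^\top\preceq2N\Sigma \tag{10}$$
fails with $\mathbb P$-probability at most $Ce^{-c\log^2N}$, and that
$$\bar Z\bar Z^\top\preceq(1-2\varepsilon/3)N\Sigma \tag{11}$$
fails with $\mathbb Q$-probability at most $Ce^{-c\log^2N}$. There are polynomially many pairs $(j,Q)$. Summing either bound over them gives at most $\Delta_1:=CN^{-1-s/n}$.

The $(1,1)$ entries of $ZZ^\top$ and $\bar Z\bar Z^\top$ are $N_Q$ and $k_Q$. Hence (10) and (11) imply $N_Q-k_Q\ge c\log^2N\ge d$, and all three checks are passed. From (10) and $N_Q\le N$ we also obtain
$$\mathbb E\max_{j,Q}N_Q\le C\log^2N. \tag{12}$$

*Step 3: the drift mismatch.* Let $t\in(t_j,t_{j+1}]$ with $t<\sigma\wedge\tau_l$, and let $Q$ contain $\bar x_l(t_j)$. Define $\delta_l^0(t)$ as in (3), but with all jets and inputs evaluated at $t_j$. The first argument of $F$ remains $t$, which is why no regularity in time is needed.

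Taylor's theorem gives a matrix $\Theta_Q(t)$ such that
$$|F(t,x)v-\Theta_Q(t)z_Q(x,u)|\le Cr^s$$
for all $x\in Q$ and all inputs that occur. By (5), the terms containing $\Theta_Q(t)$ cancel in $\delta_l^0$. The column $\alpha_l$ is a unit vector with at most $N_Q$ nonzero entries, so
$$|\delta_l^0(t)|\le Cr^s\sqrt{N_Q}.$$

Let $D^2:=\sum_i|x_i(t)-x_i(t_j)|^2$, so that $\mathbb ED^2\le CNh$. By (2) and Cauchy–Schwarz, $|\bar x_l(t)-\bar x_l(t_j)|\le D+Ch$. The Lipschitz bounds on $F$ and $\pi$ then give $|\delta_l-\delta_l^0|\le C(D+h)$. Using (12) and $Nh\le Cr^{2s}$, we find
$$\mathbb E\sum_l\int_0^\sigma|\Gamma^{-1}\delta_l|^2dt\le Ckr^{2s}\log^2N.$$
The left side is twice the relative entropy of $\mathbb P$ with respect to $\mathbb Q$ on $\mathcal F_\sigma$. By Pinsker's inequality,
$$|\mathbb P(E)-\mathbb Q(E)|\le\Delta_2:=C\sqrt k\,r^s\log N\qquad\text{for all }E\in\mathcal F_\sigma. \tag{13}$$

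*Step 4: conclusion.* Let $E_1$ be the event that (10) fails for some $Q$ and some $t_j\le\sigma$. Define $E_2$ likewise for (11). Both events belong to $\mathcal F_\sigma$, and $\{\sigma<T\}\subset E_1\cup E_2$. Since $\mathbb P(E_1)\le\Delta_1$ and $\mathbb Q(E_2)\le\Delta_1$, (13) gives $\mathbb Q(\sigma<T)\le2\Delta_1+\Delta_2$.

For every Borel set $\mathcal A$, the event $\{\bar X\in\mathcal A,\ \sigma=T\}$ belongs to $\mathcal F_\sigma$. Therefore
$$\mathbb P(\bar X\in\mathcal A)\ge\mathbb Q(\bar X\in\mathcal A,\ \sigma=T)-\Delta_2\ge\bar P^{\otimes k}(\mathcal A)-2\Delta_1-2\Delta_2.$$
Applying this also to the complement of $\mathcal A$, and substituting the value of $r$, proves (8). ∎

**Remark 1.** The bound concerns the joint law of entire paths. Any test designed for $k$ real closed-loop experiments can thus be applied to the generated paths, and its error probabilities change by at most (8). For example, if a run leaves $\mathcal X$ with probability $\theta$, then all generated paths stay inside with probability at most $(1-\theta)^k$ plus (8). These probabilities include the randomness of the records. The feedback must be chosen independently of the records, and rerunning the simulator on the same records does not give further independent runs.

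### D. Relations with the results in [4]

Proposition 2 of [4] represents jets of a linear system as combinations of recorded jets. Its constraint on the outputs reads $\mathcal H(x)\dot\alpha=0$ in our notation.

The same relations hold here, although the system is nonlinear. Since $\psi$ contains all monomials of degree at most one, (5) gives $\bar x_l(t_j)=\mathcal H(x)(t_j)\alpha_l$. Between grid points both sides solve the linear equation (2). Hence
$$\bar x_l(t)=\mathcal H(x)(t)\,\alpha_l(t),\qquad 0<t<\sigma\wedge\tau_l.$$
Because $\bar x_l$ is continuous, the jumps of $\alpha_l$ satisfy $\mathcal H(x)\,d\alpha_l=0$ on this interval. The new requirements are locality, matching of higher monomials, and orthonormality. The rank condition for informativity in [4] is replaced by the inequality in Definition 1.

Theorem 1 does not contain the result of [4]. That result is exact, uses shifts of a single record, and allows derivatives of the input in the system equation.

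## IV. Limits of data-based simulation

We first show that $\kappa^*$ limits every simulator. A lower bound at a single system is impossible, since a simulator could have that system built in. We therefore fix $(F,\Gamma)\in\mathfrak S$, with index $\kappa^*$, and use the shrinking neighborhoods
$$\mathfrak U_N:=\big\{(F',\Gamma):\ \|F'-F\|\le\sqrt{(\log N)/N}\big\}.$$

**Theorem 2.** *Let $\kappa>0$ and $k=\lfloor\kappa N\rfloor$.*

1. *If $\kappa<\kappa^*$ and $s>n/2$, then $\mathcal R_{N,k}(\mathfrak U_N)\to0$.*
2. *If $\kappa>\kappa^*$, then $\mathcal R_{N,k}(\mathfrak U_N)\to1$.*

*Proof.* 1) Choose $\varepsilon$ with $\kappa\le(1-\varepsilon)\kappa^*$. By Girsanov's theorem, the laws of one record under $F$ and $F'$ have relative entropy at most $C(\log N)/N$. The same holds for one run. Their Hellinger distances are thus at most $C\sqrt{(\log N)/N}=o(r^{n/2})$.

Since $1_Qz_Q$ is bounded, the triangle inequality in $L^2$ shows that, for unit vectors $a$, the numbers $(a^\top\Sigma a)^{1/2}$ and $(a^\top\bar\Sigma a)^{1/2}$ change by $o(r^{n/2})$ when $F$ is replaced by $F'$. This is uniform in $a,j,Q$ and $F'$. As $\Sigma\succeq cr^nI$, inequality (9) holds throughout $\mathfrak U_N$ for large $N$, with $\varepsilon/2$ in place of $\varepsilon$. The proof of Theorem 1 applies with $\Lambda+1$ in place of $\Lambda$, and (8) tends to zero.

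2) There are a time $t_0$ and a vector $a$ such that the bounded function $a^\top(\kappa\bar M_{t_0}-M_{t_0})a$ is positive on a set of positive measure. Approximate the indicator of this set in $L^2$ by $\phi\in C_c^\infty(\mathcal X)$, and put
$$b(t):=\mathbb E\big(\phi(x(t))\,a^\top v\big)^2,\qquad\bar b(t):=\mathbb E\big(\phi(\bar x(t))\,a^\top\bar v(t)\big)^2.$$
These functions are continuous, $b$ is positive, and $\kappa\bar b(t_0)>b(t_0)$ for a good enough approximation. Hence $\kappa\bar b\ge\lambda b$ on some interval, with $\lambda>1$.

Split this interval into $K_1,\dots,K_J$ and let $b_j:=\int_{K_j}b\,dt$. For $\theta\in\mathbb R^J$ define
$$F_\theta:=F+\sum_{j=1}^J\frac{\theta_j}{\sqrt{Nb_j}}\,1_{K_j}(t)\,\phi(x)\,\Gamma(t)\iota a^\top.$$
For fixed $\theta$, this system belongs to $\mathfrak U_N$ when $N$ is large. Relative to $\theta=0$, the likelihood ratios of the records and of $k$ true runs are
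$$\exp\big(\theta^\top S-\tfrac12\theta^\top V\theta\big)\quad\text{and}\quad\exp\big(\theta^\top\bar S-\tfrac12\theta^\top\bar V\theta\big).$$
Here $S_j=(Nb_j)^{-1/2}\sum_i\int_{K_j}\phi(x_i)a^\top v_i\,de_i^1$, with $e_i$ computed from the record using $F$. The diagonal matrix $V$ contains the corresponding quadratic variations. The quantities $\bar S$ and $\bar V$ are defined likewise from the runs, and we fix Borel versions of them on path space.

Under $\theta=0$, the central limit theorem and the law of large numbers give
$$S\Rightarrow\mathcal N(0,I),\quad V\to I,\qquad\bar S\Rightarrow\mathcal N(0,W),\quad\bar V\to W.$$
The matrix $W$ is diagonal, with entries $\kappa b_j^{-1}\int_{K_j}\bar b\,dt\ge\lambda$. By contiguity and Le Cam's third lemma [19, Chapter 6], under each fixed $\theta$ we still have $V\to I$, and $\hat\theta:=W^{-1}\bar S\Rightarrow\mathcal N(\theta,W^{-1})$.

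Choose $\gamma,\zeta>0$ with $\gamma\lambda>1>\gamma(1+\zeta)$. Give $\theta$ the prior $\mathcal N(0,\zeta^{-1}I)$ and consider the event $|\hat\theta-\theta|^2\le\gamma J$. For true runs, its average probability is at least $\mathbb P(\chi_J^2\le\gamma\lambda J)-o(1)$.

Now compute $\hat\theta$ from the output of any simulator. Given the records and the simulator's randomness, $\theta$ is Gaussian with covariance $(V+\zeta I)^{-1}$. By Anderson's lemma [19, Lemma 8.5], a ball has the largest Gaussian probability when it is centered at the mean. The average probability of the event is therefore at most $\mathbb P(\chi_J^2\le\gamma(1+\zeta)J)+o(1)$, uniformly over simulators.

The prior probability that $(F_\theta,\Gamma)\notin\mathfrak U_N$ tends to zero. Consequently
$$\liminf_N\mathcal R_{N,k}(\mathfrak U_N)\ge\mathbb P(\chi_J^2\le\gamma\lambda J)-\mathbb P(\chi_J^2\le\gamma(1+\zeta)J).$$
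The right side tends to one as $J\to\infty$. ∎

We next show that the dependence on smoothness cannot be improved in general.

**Theorem 3.** *Let $m=1$, let $\nu$ be uniform on $\{-1,1\}$, and let $\pi\equiv\bar u$ be constant. There is $\bar u_0$ such that, for every $\bar u\ge\bar u_0$, every $\kappa>0$ and all large $N$,*
$$\mathcal R_{N,\lfloor\kappa N\rfloor}(\mathfrak S)\ge c_\kappa\min\{1,N^{1/2-s/n}\},$$
*where $c_\kappa>0$ does not depend on $N$.*

*Proof.* Put $k=\lfloor\kappa N\rfloor$, and write $\mathbb E_0$ for expectation under $F=0$, $\Gamma=I$.

*Step 1: a family of systems.* Partition $\mathcal X$ into cubes $Q$ of a new side $r$, comparable to $N^{-1/n}$. Let $N_Q(t)$ count the records in $Q$ at time $t$. By Proposition 3, the proportionality constant can be chosen so that
$$\mathbb E_0\sum_QN_Q(t)\big(N_Q(t)-1\big)\le CN^2r^n\le k. \tag{14}$$
Fix a nonzero $\phi\in C_c^\infty((0,1)^n)$ with $0\le\phi\le1$, and let $\phi_Q$ be its rescaled copy on $Q$.

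Take a coarse partition of $[0,T]$ and refine it into intervals $K$. Both meshes are chosen below, for fixed $N$. For signs $\xi=(\xi_{KQ})$, consider the system with $f=0$, $\Gamma=I$ and
$$g_\xi(t,x):=\rho\sum_{K,Q}\xi_{KQ}1_K(t)\phi_Q(x)\,\iota.$$
It belongs to $\mathfrak S$ if $\rho\le cr^s$. Let $\mathbb E_\xi$ denote the average over independent uniform signs. Define
$$\mu_{KQ}:=\sum_i\int_K\phi_Q(x_i)u_i\,d\eta_i^1,\qquad S_\xi:=\sum_{K,Q}\xi_{KQ}\mu_{KQ},$$
$$\bar S_\xi:=\sum_{K,Q}\xi_{KQ}\sum_l\int_K\phi_Q(\bar x_l)\,d\bar\eta_l^1.$$
The likelihood ratios of the records and of the true runs are the stochastic exponentials of $\rho S_\xi$ and $\rho\bar u\bar S_\xi$.

Let $X$ be a continuous martingale with $X_0=0$ and $d\langle X\rangle\le(\vartheta/T)dt$, where $\vartheta\le1$. Its exponential $\mathcal E$ satisfies $\mathcal E_T-1-X_T=\int(\mathcal E-1)dX$ and $\mathbb E\mathcal E_t^2\le e^\vartheta$. Hence
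$$\mathbb E|\mathcal E_T-1-X_T|\le\sqrt{\vartheta(e^\vartheta-1)}\le2\vartheta. \tag{15}$$
We use this with $\vartheta=\rho^2NT$ and with $\vartheta=\rho^2\bar u^2kT$.

*Step 2: a test that detects the signs in true runs.* Define $S'_\xi$ like $\bar S_\xi$, but with $\phi_Q(\bar x_l)$ frozen at the beginning of each coarse interval. It is a finite sum of increments, so it is defined for arbitrary paths. Put $\Psi_\xi:=\operatorname{sign}S'_\xi$. This function is odd in $\xi$, so $\mathbb E_\xi\Psi_\xi=0$ for all paths.

As $r\to0$, the periodic function $\sum_Q\phi_Q^2$ converges weakly to the constant $\int\phi^2$. Thus, for large $N$,
$$\mathbb E_0\bar S_\xi^2=k\int_0^T\!\!\int_{\mathcal X}\bar p_t\sum_Q\phi_Q^2\,dx\,dt\ge ck.$$
The Burkholder–Davis–Gundy inequality gives $\mathbb E_0\bar S_\xi^4\le Ck^2$. By Hölder's inequality, $\mathbb E_0|\bar S_\xi|\ge2c_1\sqrt k$. The constant $c_1>0$ depends on neither $\kappa$ nor $\bar u$, since the input has no effect when $F=0$.

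By the Itô isometry, $\mathbb E_\xi\mathbb E_0(\bar S_\xi-S'_\xi)^2$ tends to zero with the coarse mesh, uniformly over refinements. Also, $\bar S_\xi\Psi_\xi\ge|\bar S_\xi|-2|\bar S_\xi-S'_\xi|$. We can therefore fix the coarse partition so that $\mathbb E_\xi\mathbb E_0[\bar S_\xi\Psi_\xi]\ge c_1\sqrt k$. By (15), the mean of $\Psi_\xi$ on true runs of system $\xi$, averaged over $\xi$, is at least
$$c_1\rho\bar u\sqrt k-2\rho^2\bar u^2kT. \tag{16}$$

*Step 3: the same test on simulated paths.* For any $k$ paths, put $w_{KQ}:=\mathbb E_\xi[\xi_{KQ}\Psi_\xi]$. Bessel's inequality gives $\sum w_{KQ}^2\le1$. Within a coarse interval $K^*$, the coefficient $w_{KQ}$ vanishes unless $Q$ is one of the at most $k$ cubes occupied by the paths at the beginning of $K^*$. By Cauchy–Schwarz,
$$\big(\mathbb E_\xi[S_\xi\Psi_\xi]\big)^2=\Big(\sum_{K,Q}w_{KQ}\mu_{KQ}\Big)^2\le\sum_{K^*}\max_{\#\mathcal Q\le k}\sum_{Q\in\mathcal Q}\sum_{K\subset K^*}\mu_{KQ}^2. \tag{17}$$
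The right side depends only on the records. As the fine mesh tends to zero, its innermost sum converges in $L^1$ to the quadratic variation
$$\int_{K^*}\sum_i\phi_Q(x_i)^2dt\le\int_{K^*}N_Q\,dt\le\int_{K^*}\big(1+N_Q(N_Q-1)\big)dt.$$
By (14), the right side of (17) has $\mathbb E_0$-expectation at most $3kT$ for a fine enough mesh. By (15), the mean of $\Psi_\xi$ on the output of any simulator under system $\xi$, averaged over $\xi$, is then at most
$$\rho\sqrt{3kT}+2\rho^2NT. \tag{18}$$

*Step 4: conclusion.* Set $\bar u_0:=(1+\sqrt{3T})/c_1$ and $\rho:=c_2\min\{r^s,N^{-1/2}\}$. For $c_2>0$ small enough, depending on $\kappa$ and $\bar u$, the systems belong to $\mathfrak S$, both values of $\vartheta$ are at most one, and (16) exceeds (18) by at least $\rho\sqrt k/2$. Since $|\Psi_\xi|\le1$, the error is at least $\rho\sqrt k/4$ for some $\xi$. ∎

For $\kappa<\kappa_0$, Theorem 1 applies to all of $\mathfrak S$. In this example the minimax error is therefore $N^{1/2-s/n}$ up to logarithms when $s>n/2$. When $s\le n/2$, no positive ratio $k/N$ can be attained uniformly with vanishing error.

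Finally, we compare with identification. Call a simulator *indirect* if it selects a model $(\hat F,\hat\Gamma)\in\mathfrak S$ from the records and returns a run of that model driven by fresh noise. The selection rule is arbitrary and may be randomized, so sampling from a posterior on $\mathfrak S$ is included.

**Proposition 4.** *Let $k=1$. There is $c>0$ such that, for every $N$, every indirect simulator has error at least $c$ at some system in $\mathfrak S$.*

*Proof.* Take $g=0$, $\Gamma=I$ and $f=\xi(t)\iota$, where $\xi$ takes independent uniform signs $\xi_K$ on intervals $K$ of length $h'$. Consider the statistic $S:=\int_0^T\xi\,d\bar\eta^1$. For every $\xi$, its second moment is at most $C$, both for a true run and for a run of any model in $\mathfrak S$.

For a true run, $\mathbb ES=\mathbb E(\tau\wedge T)\ge c_3>0$, uniformly in $\xi$. This holds because the drift is bounded on $\mathcal X$ and $\bar p_0$ gives positive mass to a compact subset of $\mathcal X$.

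For the simulated run, the martingale part of $S$ has mean zero. Its drift is bounded and, given the records, independent of $\xi$. The likelihood of the records factorizes over the intervals $K$, which gives
$$\mathbb E[\xi_K\mid\text{records}]=\tanh\Big(\sum_i\int_Kd\eta_i^1\Big).$$
The simulated mean of $S$, averaged over $\xi$, is therefore at most $C(Nh'+\sqrt{Nh'})$. For small $h'$, the true and simulated means thus differ by at least $c_3/2$ for some $\xi$. The claim follows from the Cauchy–Schwarz bound
$$|\mathbb E_PS-\mathbb E_{P'}S|^2\le2\operatorname{TV}(P,P')\,\big(\mathbb E_PS^2+\mathbb E_{P'}S^2\big).\qquad∎$$

By Theorem 1 and Proposition 3, the worst-case error of the direct simulator for $k=1$ is $O(N^{-s/n})$ up to logarithms. The separation comes from the lack of regularity in time. A model with bounded drift cannot retain rapid variations that the records reveal only faintly, whereas (2) passes them on with the recorded increments.

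## V. Conclusions

Local orthonormal combinations of noisy step responses reproduce, with an explicit error bound, the closed-loop law of a smooth control-affine system on a bounded region. When the smoothness exceeds half the jet dimension, the number of runs obtainable per record is exactly the index (7), in the local minimax sense. Uniformly over the class considered, simulating an identified model cannot reproduce even one run.

The results require measured jets, independent records with spread initial conditions, and noise whose intensity does not depend on the jet. Hidden states and a single long record are not treated, and a logarithmic gap remains between Theorems 1 and 3.
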